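# A Sharp 3/2 Theorem for Fractional-Order Time Delay Systems of Order Close to One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar Caputo equation of order $\beta$ is considered, with damping $b\ge0$, delayed negative feedback of gain between $\theta a$ and $a$, and an arbitrary continuous delay bounded by $g$. Here $a>b$, and $\theta>0$ if $b=0$. For $\beta<1$ close enough to one, we prove that robust Finite Time Stability (FTS) holds with a bound independent of the horizon and of the delay if and only if $ag^\beta<M_\beta(b/a)$. The constant comes from an explicit family of periodic delays, and $M_\beta(0)$ tends to Myshkis's constant $3/2$ as $\beta\to1$. The range of orders depends on $b/a$ and $\theta$ and is not computed. A restriction on the order is necessary: for $b=0$ and $1/2<\beta<(\sqrt5-1)/2$, the criterion is false. Two examples are given.

## 1 Introduction

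A Fractional-Order Time Delay System (FOTDS) is FTS when its state stays below a prescribed level on a prescribed interval $[0,T]$. Sufficient conditions have been derived from Gronwall inequalities [11]. Ben Makhlouf [3] obtained one by a fixed point argument that allows disturbances and any continuous bounded delay. His estimate uses only the norms of the coefficients, and it grows exponentially with $T$ even for a negative feedback with a very short delay. This raises the question of exactly how much time-varying delay can be tolerated if a single level is to serve for all $T$.

For order one, the scalar stability problem is classical. The threshold for $x'(t)=-ax(t-g(t))$, $0\le g(t)\le g$, is $ag=3/2$ (Myshkis [14], Yorke [17]), and the sharp threshold with a damping term is also known [9, 12]. For fractional order, the literature falls into two groups. The first gives exact stability regions for a constant delay [5]. The second allows a variable delay and gives sufficient conditions, through Halanay inequalities in which the undelayed term dominates [15] or through matrix inequalities [1]. Neither group gives the exact margin for a dominant delayed term.

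This work determines that margin for orders close to one (Theorem 1). A worst delay grows with slope one, stays at its maximum for some time, and then drops to zero. The result covers sector nonlinearities, and it extends to systems whose matrices have a common real triangular form with diagonal entries of the same kind. It does not follow from continuity in $\beta$, which only locates the threshold up to $o(1)$. Indeed, Theorem 2 shows that, without damping, these delays are not the worst ones when $\beta>1/2$ and $\beta+\beta^2<1$.

The difficulty is that the memory couples all half-oscillations of a solution. We use the diffusive representation [13] and Willems's storage function for relaxation systems [16, 6]. In the resulting Hilbert space one half-oscillation acts as a self-adjoint operator, so the norm can play the role of an extremal norm [2]. A reciprocity identity then compares an arbitrary delay with the periodic ones.

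## 2 Basic results

Throughout, $1/2<\beta<1$, $\eta=1-\beta$, $a>0$, $b=qa$ with $0\le q<1$, and $\alpha=a+b$. For $t>0$, put

$$k(t)=\frac{t^{\beta-1}}{\Gamma(\beta)}=\int_0^\infty e^{-\xi t}d\mu(\xi),\qquad d\mu=\frac{\sin\pi\beta}{\pi}\,\xi^{-\beta}d\xi,$$

$$\ell(t)=\frac{t^{-\beta}}{\Gamma(\eta)},\qquad K(t)=\sum_{j\ge0}\frac{(-b)^jt^{(j+1)\beta-1}}{\Gamma((j+1)\beta)}.$$

Functions given only for $t>0$ are extended by zero. We have $k*\ell=1$ on $(0,\infty)$ and $K=k-b\,k*K$. The function $K$ is positive and decreasing [8], so $K\le k$.

**Definition 1.** A *trajectory* is a bounded continuous function $x$ on a half-line $(-\infty,t_1]$ for which there is $v\in L^\infty$, written $v=D^\beta x$, such that

$$\int_s^tv=\int_{-\infty}^t[\ell(t-r)-\ell(s-r)]x(r)\,dr,\qquad s<t\le t_1.\tag{1}$$

A function on $[0,t_1]$ with bounded Caputo derivative $v={}^CD_0^\beta x$ becomes a trajectory on setting $x=x(0)$ and $v=0$ for $t<0$. Where $x$ is Lipschitz, the right side of (1) is $C^1$ in $t$, and its derivative is given by Marchaud's formula

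$$v(t)=\frac{\beta}{\Gamma(\eta)}\int_0^\infty\frac{x(t)-x(t-r)}{r^{1+\beta}}\,dr.\tag{2}$$

**Lemma 1.** *Every trajectory satisfies*

$$x(t)-x(s)=\int_{-\infty}^t[k(t-r)-k(s-r)]v(r)\,dr,\tag{3}$$

$$|x(t)-x(s)|\le\frac{2\|v\|_\infty(t-s)^\beta}{\Gamma(1+\beta)},\qquad\Big|\int_s^tv\Big|\le\frac{2\|x\|_\infty(t-s)^\eta}{\Gamma(1+\eta)}.\tag{4}$$

*Conversely, bounded functions $x,v$ satisfying (3) satisfy (1), provided either that (1) holds on a smaller half-line, or that $(x,v)(t+h)=\lambda\,(x,v)(t)$ with $\lambda\ne1$.*

*Proof.* Write $\Delta_\tau x=x-x(\cdot-\tau)$, and put $E_\tau=\Delta_\tau x-(\Delta_\tau k)*v$ and $F_\sigma=(\Delta_\sigma\ell)*x-1_{[0,\sigma]}*v$. The kernels $\Delta_\tau k$ and $\Delta_\sigma\ell$ are integrable, and

$$(\Delta_\tau k)*F_\sigma=1_{[0,\sigma]}*E_\tau,\qquad(\Delta_\sigma\ell)*E_\tau=\Delta_\tau F_\sigma .$$

Hence (1) implies (3). Also (3) implies that each $F_\sigma$ is constant, and either proviso makes the constant zero. The $L^1$ norms of the two kernels give (4). ∎

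The memory of a trajectory is described by $z_\xi(t)=\int_0^\infty e^{-\xi r}v(t-r)dr$. By (3) and (4),

$$\dot z_\xi=v-\xi z_\xi,\qquad x(t)-x(s)=\int\big(z_\xi(t)-z_\xi(s)\big)d\mu,\tag{5}$$

$$|z_\xi|\le\min\{\|v\|_\infty\xi^{-1},\,2\|x\|_\infty\xi^{-\eta}\},\qquad\int\xi z_\xi^2\,d\mu\le2\eta\,(4\|x\|_\infty^2+\|v\|_\infty^2).\tag{6}$$

The *state* $\mathbf x(t)=(x(t),z(t))$ belongs to $H=\mathbb R\times L^2(\xi\,d\mu)$, which has the inner product

$$\langle(x,z),(\tilde x,\tilde z)\rangle=\alpha x\tilde x+\int\xi z\tilde z\,d\mu.$$

The same objects for a trajectory $X$ are denoted by $V$, $Z$ and $\mathbf X$.

**Lemma 2 (reciprocity).** *Let $X$ be a trajectory on $(-\infty,h]$ that equals $x$ on $(-\infty,0]$. Suppose that $V$ is absolutely continuous on $[0,h]$, with $V(0+)=-\alpha x(0)$. Then $X$ is absolutely continuous on $[0,h]$ and*

$$\|\mathbf x(0)\|^2=\langle\mathbf X(h),\mathbf x(-h)\rangle+\int_0^h\Big\{V'(r)[x(-r)-x(-h)]-X'(r)[v(-r)+\alpha x(-h)]\Big\}dr.\tag{7}$$

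*If $X$ is constant on $[h_1,h]\subset[0,h]$, then*

$$\|\mathbf X(h)\|^2=\|\mathbf X(h_1)\|^2-2\int_{h_1}^h\!\!\int\dot Z_\xi^2\,d\mu\,dr.\tag{8}$$

*Proof.* We have
$$\dot Z_\xi(r)=e^{-\xi r}\big(V(0+)-\xi z_\xi(0)\big)+\int_0^re^{-\xi(r-t)}V'(t)dt.$$
So $\dot Z$ is bounded and integrable for $d\mu\,dr$, and $X'=\int\dot Z\,d\mu$. By (5),

$$\frac{d}{dr}\big[\xi Z_\xi(r)z_\xi(-r)\big]=v(-r)\dot Z_\xi(r)+V(r)\frac{d}{dr}\big[z_\xi(-r)-z_\xi(-h)\big].$$

Integrate over $[0,h]$, the last term by parts, and then integrate against $\mu$. Using (5) and $x(0)=X(h)-\int_0^hX'$, we get (7). Identity (8) follows from $\xi Z\dot Z=V\dot Z-\dot Z^2$. ∎

Equations (5) can be solved forward from any $Y=(x_0,z)\in H$ with a bounded input $V$. Put

$$\zeta_\xi=\alpha x_0+\xi z_\xi,\qquad\psi(t)=\int e^{-\xi t}\zeta_\xi\,d\mu,\qquad\psi_b=\psi-bK*\psi.$$

Then, for every $\tilde Y\in H$,

$$X(t)=x_0-\int_0^t\psi+\big(k*(V+\alpha x_0)\big)(t),\tag{9}$$

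$$\langle\mathbf X(h)-Y,\tilde Y\rangle=-\int\frac{1-e^{-\xi h}}{\xi}\,\zeta\tilde\zeta\,d\mu+\big(\tilde\psi*(V+\alpha x_0)\big)(h),\tag{10}$$

where the convolutions are taken over positive times.

**Remark 1.** We have $\int(1-e^{-\xi t})^2\xi^{-1}d\mu\le3\eta t^\beta$. Hence the contribution of $z$ to (9) is $\beta/2$-Hölder, with constant $O(\sqrt\eta\,\|z\|)$. Also, an input bounded by $1$ and supported in $[h-L,h]$ changes $Z(h)$ by $O(\sqrt\eta\,L^{\beta/2})$ in $L^2(\xi\,d\mu)$.

For $1\le h\le2$, consider the delay $g_h(t)=\min\{t\bmod h,\,1\}$. Over one period it corresponds to the feedback

$$V(t)=-bX(t)-aX\big((t-1)^+\big),\qquad0<t\le2.\tag{11}$$

With this feedback, define $T_hY=\mathbf X(h)$. Equation (9) gives, on $(0,2]$,

$$p:=-X'=\psi_b-a(K*\psi_b)(\cdot-1),\qquad V'=bp+ap(\cdot-1).\tag{12}$$

**Definition 2.** $M_\beta(q)$ is the infimum of the numbers $a>0$ for which, for some $h\in[1,2]$, the problem

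$$D^\beta x(t)=-qa\,x(t)-a\,x(t-g_h(t)),\qquad x(t+h)=-x(t),\tag{13}$$

has a nonzero solution.

By (3), $1/M_\beta(q)$ is the largest positive eigenvalue, maximized over $h\in[1,2]$, of the integral operator

$$x\mapsto-\int_0^h\sum_{j\ge0}(-1)^jk(t-r+jh)\,\big[qx(r)+x((r-1)^+)\big]dr\quad\text{on }C[0,h].$$

**Lemma 3.** *Let $1\le h\le2$.*

*(i) $T_h$ is self-adjoint, and its spectrum outside $[0,1]$ consists of isolated eigenvalues.*

*(ii) An eigenvalue $\lambda$ with $\lambda=-1$ or $|\lambda|>1$ yields a nonzero trajectory that solves the equation in (13) and satisfies $x(t+h)=\lambda x(t)$.*

*(iii) The number $\min_h\min\operatorname{spec}T_h$ exceeds $-1$ if $a<M_\beta(q)$, and equals $-1$ if $a=M_\beta(q)$.*

*Proof.* (i) By (12), $V+\alpha x_0$ is the convolution of $\psi$ with a kernel independent of $Y$. So (10) is symmetric in $Y$ and $\tilde Y$. By Remark 1, the map $Y\mapsto X$ is compact from $H$ into $C[0,2]$. Thus $T_h$ is a compact perturbation of $(x_0,z)\mapsto(0,e^{-\xi h}z)$, and Weyl's theorem applies.

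(ii) Extend $X,V,Z$ from $[0,h]$ with the multiplier $\lambda$. Each $Z_\xi$ is bounded in the past, so it is the memory variable of $V$. Hence (3) holds, and Lemma 1 applies. Conversely, the state at time $0$ of a nonzero solution of (13) is an eigenvector for $-1$.

(iii) In the coordinates $(\sqrt\alpha\,x_0,z)$, the operator $T_h$ is norm continuous in $(a,h)$. As $a\to0$, it equals $1\oplus e^{-\xi h}+O(\sqrt a)$. The claim follows from (i), (ii) and the intermediate value theorem. ∎

The order-one constants are

$$M_1(0)=\frac32,\qquad M_1(q)=\frac1q\log\frac{q}{L_q}\quad(q>0),\qquad L_q=\log\frac{1+q}{1+q^2}.$$

For order one, the solution of (11) with $X(0)=1$ has $X'=-y$, where

$$y(t)=\alpha e^{-bt}\big[1-ae^b(t-1)^+\big].\tag{14}$$

The function $y$ vanishes at $h_*=1+\delta_*$, where $\delta_*=e^{-b}/a$. At $a=M_1(q)$, integration gives $X(\delta_*)=q$ and $X(h_*)=-1$. Also $\delta_*<1$: for $q=0$ it equals $2/3$, and for $q>0$ this follows from $L_qe^{L_q}\le q(1-q^2)/(1+q^2)^2<q$. For slightly larger $a$, the same integration gives $X(h_*)<-1$.

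From now on, $y,\delta_*,h_*$ refer to $a=M_1(q)$, and $x_*$ is the $h_*$-antiperiodic extension of this solution.

Fix $\theta\in[0,1]$ with $q+\theta>0$. A trajectory on $(-\infty,0]$ is *admissible* for the delay bound $g$ if, almost everywhere,

$$v=-bx-au,\qquad u(t)\in U[x](t):=\{\vartheta x(r):\ \theta\le\vartheta\le1,\ t-g\le r\le t\}.$$

The set $U[x](t)$ is a compact interval. Replacing $x(t)$ by $x(\sigma t)$ multiplies $a,b$ by $\sigma^\beta$ and divides $g$ by $\sigma$.

The next lemma is the equality case of the classical comparison argument [14, 17].

**Lemma 4.** *Let $\beta_n\to1$, $a_n\to M_1(q)$ and $g_n\le1$. Let $x_n$ be admissible, with $|x_n|\le1$ and $x_n(0)\to1$. Then $g_n\to1$, $x_n\to x_*$ locally uniformly, and $v_n\to x_*'$ in the weak-star sense. Moreover, $M_\beta(q)\to M_1(q)$ as $\beta\to1$.*

*Proof.* By (4), every subsequence has a further subsequence along which $(x_n,v_n,g_n)$ converges to some $(x,v,g)$. The kernels in (1) concentrate at $r=t$ and $r=s$, so $x'=v=-bx-au$ with $u\in U[x]$.

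If $x>-q$ on $[-g,0]$, then $x'<0$ near $0$, which contradicts $x(0)=1=\max x$. So the last time $-\tau$ at which $x=-q$ satisfies $0<\tau\le g$.

Put $\bar x(t)=x_*(t+\tau-1)$ and $t_0=-\tau-\delta_*$. Then $\bar x(t_0)=-1$ and $\bar x(-\tau)=-q$. Since $x'\le-bx+a$, we have $x\ge\bar x$ on $[t_0,-\tau]$. Therefore $u(t)\ge\bar x(\max\{t_0,t-1\})$ on $[-\tau,0]$, and

$$1=x(0)\le\bar x(0)=x_*(\tau-1)\le1.$$

Equality forces $\tau=g=1$, and it forces equality in the bound for $u$. As $\bar x$ is strictly increasing on $[t_0,0]$, it follows that $x=x_*$ on $[-h_*,0]$. In particular $x(-h_*)=-1$, and the argument can be repeated.

For the last claim, suppose that $M_{\beta_n}(q)\le a'<M_1(q)$. Rescale the solutions of (13) so that $a=M_1(q)$, and normalize and translate them. Their delay bounds stay away from $1$, a contradiction. Conversely, let $a$ be slightly larger than $M_1(q)$, $h=1+e^{-b}/a$ and $Y=(1,0)$. Then $\langle T_hY,Y\rangle/\|Y\|^2=X(h)<-1$ for $\beta$ near $1$, so $M_\beta(q)\le a$ by Lemma 3. ∎

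**Lemma 5.** *In the setting of Lemma 4, suppose that $x_n(0)=\max_{[-2,0]}x_n$. Let $p$ be given by (12) for $Y=\mathbf x_n(0)$. Then $|p|\le Ck$ and $p\ge y-o(1)$, uniformly on $(0,2]$. Moreover, $p\to y$ locally uniformly on $(0,2]$, and in $C^1$ near $h_*$.*

*Proof.* Drop the index $n$. Since $\zeta$ is bounded, $|\psi|\le Ck$. We have

$$\begin{aligned}\psi(t)&=\alpha x(0)k(t)+\int\xi e^{-\xi t}z_\xi(0)\,d\mu\\&=\int_0^1|k'(t+r)|\,[\alpha x(0)+v(-r)]\,dr+\alpha x(0)k(t+1)+\int\xi e^{-\xi(t+1)}z_\xi(-1)\,d\mu.\end{aligned}$$

By (6), the first line shows that $\psi-\alpha\to0$ in $C^1_{\rm loc}(0,2]$. The bracket in the second line is nonnegative by hypothesis, so $\psi\ge\alpha-o(1)$ on $(0,2]$. Also $K-e^{-bt}\to0$ in $C^1_{\rm loc}(0,2]$.

If two sequences are $O(t^{-1/2})$ and converge in $C^1_{\rm loc}(0,2]$, then their convolutions converge in $C^1_{\rm loc}(0,2]$, as one sees by splitting the integral at $t/2$. Here $K*\psi$ and $K*\psi_b$ are $O(t^{2\beta-1})$, so they also converge uniformly on $[0,2]$. Substitution in (12) gives the claims. ∎

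The following FOTDS is studied:

$${}^CD_0^\beta x(t)=-bx(t)-\phi\big(t,x(t-g(t))\big)+d(t)+f\big(t,x(t),x(t-g(t)),d(t)\big),\quad t\ge0,\tag{15}$$

with $x=\nu$ on $[-g,0]$. All the data are continuous, and

$$0\le g(t)\le g,\qquad\theta aw^2\le w\phi(t,w)\le aw^2,\qquad|f(t,w_1,w_2,w_3)|\le\kappa\sum_i|w_i|.$$

**Definition 3.** As in [3], the system is *robustly FTS* with respect to $\{\varepsilon_1,\varepsilon_2,\rho,T\}$ if $\|\nu\|_\infty\le\varepsilon_1$ and $\|d\|_\infty\le\rho$ imply $|x|\le\varepsilon_2$ on $[0,T]$. It is *uniformly FTS* if this always holds with $\varepsilon_2=C(\varepsilon_1+\rho)$, for a constant $C$ independent of $\varepsilon_1,\rho,T,g(\cdot),\phi$ and $f$.

## 3 Stability analysis

**Theorem 1.** *Let $0\le q<1$, $0\le\theta\le1$ and $q+\theta>0$. There is $\beta_0=\beta_0(q,\theta)<1$ such that the following holds for $\beta_0<\beta<1$, all $a,g>0$ and $b=qa$.*

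*(a) If $ag^\beta<M_\beta(q)$, then (15) is uniformly FTS for all sufficiently small $\kappa$. If in addition $f=0$ and $d=0$, every solution tends to zero.*

*(b) If $ag^\beta\ge M_\beta(q)$, take $\phi(t,w)=aw$ and $f=0$. Then for all $\varepsilon_1,\varepsilon_2,\rho>0$ there are $T$ and a continuous delay bounded by $g$ for which (15) is not robustly FTS with respect to $\{\varepsilon_1,\varepsilon_2,\rho,T\}$.*

*Proof.* By scaling, let $g=1$. Steps 1–4 prove the following claim.

> For $\beta$ close to $1$ and $a<M_\beta(q)$, the only admissible trajectory is zero.

Suppose not. Then there are $\beta_n\to1$, $a_n<M_{\beta_n}(q)$ and admissible trajectories with $\sup|x_n|=1$. Speeding up time increases $a_n$ and shortens the delay, so we may assume that $a_n\to M_1(q)$. We drop the index. The positive constants $c,C$ do not depend on $n$, and all statements are for large $n$.

**Step 1: two consecutive peaks.** Call $t$ a *peak* if $x(t)=\max_{[t-2,t]}x>0$ or $x(t)=\min_{[t-2,t]}x<0$.

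Whenever $x(t)\to1$ along a sequence of times $t$, Lemma 4 shows that the minimum of $x$ on $[t-2h_*-1,t]$ tends to $-1$ and is attained at $t-h_*+o(1)$. That point is a peak. The same holds with signs reversed, so there are peaks at which $|x|\to1$.

Let $N$ be the supremum of $\|\mathbf x(t)\|^2$ over all peaks. By Lemma 3, there is $\lambda\in[0,1)$, depending on $n$, with $T_r\ge-\lambda$ for all $r\in[1,2]$. Choose a peak whose state $Y$ satisfies

$$\|Y\|^2>N-\eta(1-\lambda).\tag{16}$$

Translate this peak to $0$, and change sign if necessary so that $x(0)>0$. By (6), $\|\mathbf x(t)\|^2=\alpha x(t)^2+O(\eta)$. Hence $x(0)\to1$ and $x\to x_*$. Let $-h$ minimize $x$ on $[-2h_*-1,0]$. Then $h\to h_*$, and $-h$ is a peak.

**Step 2: a test trajectory.** Continue $x$ beyond $0$ by the feedback (11), and let $p$ be as in (12). By Lemma 5, there is a first time $h_0$ at which $p=\eta^2$, and $h_0\to h_*$. Put

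$$h_1=\min\{h,h_0\},\qquad s=h-h_1\to0.$$

Let $X$ be this continuation up to time $h_1$, kept constant on $[h_1,h]$. By Lemma 1 and (2), $X$ is a trajectory and $V$ is continuous at $h_1$.

We first show that $T_{h_1}\le1$. Otherwise, along a subsequence, Lemma 3 gives an admissible $\tilde x\ne0$ with $\tilde x(t+h_1)=\Lambda\tilde x(t)$ and $\Lambda>1$. After normalization and translation, $|\tilde x|\le1=\tilde x(0)$ on $(-\infty,0]$. Then $\tilde x(-h_1)>0$, whereas Lemma 4 gives $\tilde x(-h_1)\to-1$.

Thus $1-T_{h_1}^2\ge(1-\lambda)(1-T_{h_1})$. Since $X(h_1)\to-1$, (6) gives $\langle(1-T_{h_1})Y,Y\rangle=2\alpha+o(1)$. Therefore

$$\|\mathbf X(h_1)\|^2\le\|Y\|^2-\alpha(1-\lambda).$$

Suppose that $s>0$. Then $p(h_1)=\eta^2$, and Lemma 5 gives $|X(h_1)-X(h_1-r)|\le C\min\{1,\eta^2r+r^2\}$ for $r>0$. Differentiating (2), we get for $0<t<s$

$$|V'(h_1+t)|\le C\eta\int_0^\infty\frac{\min\{1,\eta^2r+r^2\}}{(t+r)^{2+\beta}}dr\le C\eta\,(\eta^2t^{-\beta}+t^{-1/2}).\tag{17}$$

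As $V(h_1)\to-y(h_*)=0$, it follows that $V\to0$ uniformly on $[h_1,h]$. On that interval, uniformly for $1\le\xi\le2$,

$$Z_\xi\to\int_0^\infty e^{-\xi r}x_*'(h_*-r)\,dr=-\frac{\int_0^{h_*}e^{-\xi r}y(h_*-r)\,dr}{1+e^{-\xi h_*}}<0.$$

So $\dot Z_\xi=V-\xi Z_\xi\ge c$ there. Since $\mu([1,2])\ge c\eta$, (8) yields

$$\|\mathbf X(h)\|^2\le\|Y\|^2-\alpha(1-\lambda)-c\eta s.\tag{18}$$

This also holds when $s=0$.

**Step 3: reciprocity.** Put $\delta=h-1$ and, for $0\le t\le h$,

$$e(t)=x(t-h)-x(-h),\qquad\underline e(t)=\min_{[t,h]}e,\qquad w(t)=a\big[u(t-h)-x(-h)\big].$$

Put also $P(t)=p(h-t)$ on $[s,h)$ and $\Pi(t)=aP(t+1)$ on $[s,\delta)$. We have $P\ge\eta^2$, $0\le e(t)\le Ct^\beta$, and $0\le w\le W$ for a fixed constant $W$.

In (7), $v+\alpha x(-h)=-be-w$, and the terms containing $b$ cancel by (12). By (17), the interval $[h_1,h]$ contributes at most $C\eta(\eta s+s^{\beta+1/2})=o(1)\eta s$. Hence

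$$\|Y\|^2\le\langle\mathbf X(h),\mathbf x(-h)\rangle+\int_s^\delta\Pi e-\int_s^hPw+o(1)\eta s.$$

Next we show that $\min_{[-1,0]}x\le0$. For $q>0$, this follows from $x(-1)\to-q$. Let $q=0$, and suppose that $x>0$ on $[-1,0]$, so that $v\le0$ near $0$.

Keep $n$ fixed, and let $x^{(j)}$ be the mollification of $x$ by a nonnegative kernel supported in $[0,1/j]$. For $\sigma>0$, a maximum point of $x^{(j)}(t)+\sigma t$ on $[-2,0]$ tends to $0$ as $j\to\infty$. At that point the integral in (2) is nonpositive, and its part over $(0,1)$ is at least $-\sigma/\eta$. Letting $j\to\infty$ and then $\sigma\to0$ gives

$$\int_1^\infty\big(x(0)-x(-r)\big)r^{-1-\beta}dr\le0.$$

This is impossible for large $n$, because the integral tends to $\int_1^\infty(1-x_*(-r))r^{-2}dr>0$.

Thus $\min_{[t-1-h,0]}x\le0$ for $1\le t\le h$, and admissibility gives $w(t)\ge a\,\underline e(t-1)$. Consequently,

$$\|Y\|^2\le\langle\mathbf X(h),\mathbf x(-h)\rangle+R+o(1)\eta s,\qquad R=\int_s^\delta\Pi\,(e-\underline e)-\int_s^1Pw.\tag{19}$$

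**Step 4: $R\le0$.** Let $I=(\tau-L,\tau)$ be a component of $\{t\in(s,h):e(t)>\underline e(t)\}$ that meets $(s,\delta)$. On $I$ we have $\underline e=e(\tau)$. Since $e$ converges uniformly to a strictly increasing function, $L\to0$ uniformly over these components. In particular $\tau<1$. It suffices to prove that

$$\int_{I\cap(s,\delta)}\Pi\,\big(e-e(\tau)\big)\le\int_IPw.\tag{20}$$

Let $\hat\psi_b$ be the function $\psi_b$ of the state $-\mathbf x(-h)$. By (9), $e(t)=\int_0^t\hat\psi_b-(K*w)(t)$. Lemma 5, applied at the peak $-h$, gives $\hat\psi_b\ge c_0$ on $(0,1]$, for a fixed $c_0\in(0,W)$. As $w\ge0$, $K$ is decreasing and $K\le k$,

$$0<e(t)-e(\tau)\le\int_t^\tau\big[k(\tau-r)w(r)-c_0\big]dr,\qquad t\in I.\tag{21}$$

Let $m=\int_Iw\le WL$. Since $k$ is decreasing and $w\le W$, we have $\int_Ik(\tau-r)w(r)dr\le Cm^\beta$. So (21) gives both $e-e(\tau)\le Cm^\beta$ and $L\le Cm^\beta$. Also $\Pi(t)\le Ck(\delta-t)$. The left side of (20) is therefore at most

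$$Cm^\beta L^\beta\le Cm^{\beta+\beta^2}\le CL^{1/2}m.$$

This proves (20) when $L\le\eta^5$, because $P\ge\eta^2$. It also proves (20) when $\tau\ge\tau_0$, for any fixed $\tau_0>0$, because then $P\ge c$ on $I$.

There remains the case $L>\eta^5$, $\tau<\tau_0$. Put $\omega=1-c_0/(2W)<1$. By (14), $-y'(h_*)=ay(\delta_*)>0$. So Lemma 5 allows us to fix $\tau_0$ so small that

$$P'\ge\omega\bar\Pi\ \text{ on }[s,\tau_0],\qquad\bar\Pi=\max_{[s,\tau_0]}\Pi.$$

Then $P(r)\ge\omega\bar\Pi\,(r-\tau+L)$ on $I$. For $0<\sigma<1$ and $0\le w\le W$,

$$k(\sigma)w-c_0\le\omega w+W(\sigma^{-\eta}-1)-c_0/2.$$

Integrating (21) over $I$, we get

$$\int_I\big(e-e(\tau)\big)\le\omega\int_I(r-\tau+L)\,w(r)\,dr+\frac{L^2}{2}\Big[W\Big(\frac{2L^{-\eta}}{\beta(1+\beta)}-1\Big)-\frac{c_0}{2}\Big].$$

The bracket is negative, since $L^{-\eta}\le\eta^{-5\eta}\to1$. Multiplication by $\bar\Pi$ gives (20). Hence $R\le0$.

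Finally, $\|\mathbf x(-h)\|^2\le N$. So (16), (18) and (19) give

$$2\|Y\|^2\le\|\mathbf X(h)\|^2+N+o(1)\eta s\le2\|Y\|^2-(\alpha-\eta)(1-\lambda)-(c-o(1))\eta s.$$

This contradiction proves the claim.

**Step 5: proof of (a).** Fix $\beta$ and $a<M_\beta(q)$ as in the claim, and first let $f=0$. If no uniform constant exists, there are solutions $x_j$ and times $t_j$ with

$$|x_j(t_j)|=\max_{[0,t_j]}|x_j|>j\,(\|\nu_j\|_\infty+\|d_j\|_\infty).$$

Divide $x_j$ by $x_j(t_j)$, extend it to a trajectory as after Definition 1, and translate $t_j$ to $0$. The distance from $-(v_j+bx_j)/a$ to $U[x_j]$ tends to zero uniformly. By (4), a subsequence converges to an admissible trajectory with $x(0)=1$, contrary to the claim.

If $d=0$ and a solution does not tend to zero, its translates give the same contradiction. For $f\ne0$, treat $f$ as part of the disturbance. Then

$$\max_{[0,T]}|x|\le C\Big((1+\kappa)(\varepsilon_1+\rho)+2\kappa\max_{[0,T]}|x|\Big),$$

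which proves (a) when $2C\kappa<1$.

**Step 6: proof of (b).** By Lemma 3 and scaling, the linear equation has a nonzero periodic solution $X$ for some measurable delay in $[0,1]$. Let $\chi(t)=\min\{t^+/j,1\}$. By (2) and mollification,

$$D^\beta(\chi X)(t)=\chi(t)V(t)+\frac{\beta}{\Gamma(\eta)}\int_0^\infty\frac{\chi(t)-\chi(t-r)}{r^{1+\beta}}X(t-r)\,dr=\chi(t)V(t)+O(j^{-\beta}).$$

Thus $\chi X$ solves the linear equation with $\nu=0$ and a measurable disturbance of size $O(j^{-\beta})$, and it equals $X$ for $t\ge j$.

On a finite interval, approximate the delay and the disturbance almost everywhere by continuous functions with the same bounds. The solutions converge uniformly, by equicontinuity and uniqueness. Linearity and a large $j$ give (b). ∎

**Corollary 1.** *Consider, in $\mathbb R^n$ and with $g(\cdot),d,f$ as in (15),*

$${}^CD_0^\beta x(t)=A_0x(t)+A_1x(t-g(t))+d(t)+f\big(t,x(t),x(t-g(t)),d(t)\big).$$

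*Suppose that $A_0$ and $A_1$ are upper triangular in a common real basis, with diagonal entries $-b_i$ and $-a_i$, where $0\le b_i<a_i$. Let $\max_i\beta_0(b_i/a_i,1)<\beta<1$. Then the system is uniformly FTS for all sufficiently small $\kappa$ if and only if $a_ig^\beta<M_\beta(b_i/a_i)$ for every $i$.*

*Proof.* For sufficiency, apply (a) to the components from the last to the first, and then absorb $f$ as in Step 5. For necessity, take $f=0$ and $\nu=0$, disturb only the $i$-th component, and use Step 6. ∎

The exponent $\beta+\beta^2$ in Step 4 reflects a real obstruction.

**Theorem 2.** *Let $b=0$ and $1/2<\beta<(\sqrt5-1)/2$. There is $M'<M_\beta(0)$ such that the conclusion of Theorem 1(b) holds whenever $ag^\beta\ge M'$.*

*Proof.* For $b=0$, (10) reads

$$\langle T_rY,Y\rangle=\|Y\|^2-\int\frac{1-e^{-\xi r}}{\xi}\zeta^2d\mu+a\int_0^{r-1}\psi*\psi.\tag{22}$$

Taking $r=1$ and $Y=(1,0)$ shows that $M_\beta(0)<\infty$. Let $a=M_\beta(0)$, and choose $h$ and a unit vector $Y$ with $T_hY=-Y$. Then $\zeta$ is bounded by (6), and $\zeta\ne0$ by (22). The function (22) attains its minimum over $[1,2]$ at $r=h$.

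Since $\psi*\psi=O(t^{2\beta-1})$, the derivative of (22) at $r=1$ is negative. Hence $\delta=h-1>0$. The left derivative at $h$ is nonpositive, that is, $\int\dot Z_\xi(h)\zeta_\xi\,d\mu\le0$. Antiperiodicity gives

$$\zeta_\xi=J+\dot Z_\xi(h),\qquad J=a\big(X(\delta)-X(h)\big).$$

If $J=0$, then $\int\zeta^2d\mu\le0$, which is false. So the linear functional $J$ vanishes on no eigenvector for $-1$, and this eigenvalue is simple.

As $\xi\to\infty$, $\zeta_\xi\to J$. Hence $\psi(t)\sim Jk(t)$ as $t\to0$. By (9), we can fix $t_0\in(0,\delta)$ such that $D=X(t_0)-X(0)$ satisfies $JD<0$.

Since $\beta+\beta^2<1$, we can choose $\sigma$ with $\beta<\sigma<(1-\beta)/\beta<1$. For small $\gamma>0$, put $L=\gamma^\sigma>\gamma$. Modify $g_h$ so that

$$t-g(t)=t_0\ \text{ on }(\delta-\gamma,\delta),\qquad t-g(t)=\delta\ \text{ on }(h-L,h).$$

The new delay still lies in $[0,1]$. Let $\tilde T$ be its period map. The input $V$ changes by

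$$-aD\ \text{ on }(\delta-\gamma,\delta),\qquad\frac{a^2D\gamma^\beta}{\Gamma(1+\beta)}+O(L)\ \text{ on }(h-L,h),$$

and is unchanged elsewhere. These formulas hold uniformly for all unit vectors of $H$, each with its own bounded $D$.

Note that $L=o(\gamma^\beta)$ and $\gamma=o(\gamma^\beta L^\beta)$. By Remark 1, $\|\tilde T-T_h\|=O(\gamma+\gamma^\beta L^{\beta/2})$, so $\|\tilde T-T_h\|^2=o(\gamma^\beta L^\beta)$. By (10),

$$\langle(\tilde T-T_h)Y,Y\rangle=\Big(\frac{a^2JD}{\Gamma(1+\beta)^2}+o(1)\Big)\gamma^\beta L^\beta.$$

Under a small bounded perturbation $E$, a simple isolated eigenvalue of a self-adjoint operator moves by $\langle EY,Y\rangle+O(\|E\|^2)$ [10]. Therefore $\tilde T$ has a real eigenvalue below $-1$.

This eigenvalue is continuous in $(a,\gamma)$ near $(M_\beta(0),0)$. For a fixed, slightly smaller $a$, it exceeds $-1$ at $\gamma=0$ by Lemma 3, and hence also for small $\gamma$. So it equals $-1$ at some $M'<M_\beta(0)$. As in Lemma 3(ii), this gives a nonzero periodic solution. Step 6, which needs no restriction on the order, completes the proof. ∎

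**Remark 2.** The number $\beta_0$ comes from a compactness argument, and no value is obtained for it. Theorem 2 shows that $\beta_0(0,\theta)\ge(\sqrt5-1)/2$. Whether equality is possible is left open.

**Remark 3.** For order one, sufficient conditions for bounded response to bounded inputs under variable delays are given in [4]. They rely on a bound for $x'$, which is not available when $\beta<1$.

## 4 Illustrative examples

**Example 1.** Let $A_0=0$ and $A_1=\begin{pmatrix}-2&1\\1&-2\end{pmatrix}$, with eigenvalues $-1$ and $-3$. The estimate of [3] depends on $A_1$ only through $\|A_1\|=3$, so it also covers ${}^CD_0^\beta x=3x$. It therefore requires $\varepsilon_2\ge\varepsilon_1E_\beta(3T^\beta)$, where $E_\beta$ is the Mittag-Leffler function.

By Corollary 1, for $\beta$ close to $1$, the system is uniformly FTS for small $\kappa$ exactly when

$$g<\big(M_\beta(0)/3\big)^{1/\beta}.$$

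This margin tends to $1/2$ as $\beta\to1$.

**Example 2.** We compute the first correction to the constant $3/2$. Let $b=0$. In the splitting $H=\mathbb R\oplus L^2(\xi\,d\mu)$, the diagonal blocks of $T_h$ are

$$m=1-\frac{ah^\beta}{\Gamma(1+\beta)}+\frac{a^2(h-1)^{2\beta}}{\Gamma(1+2\beta)}\qquad\text{and}\qquad e^{-\xi h}+O(\eta).$$

The off-diagonal block is $Z(h)/\sqrt a$, computed from $Y=(1,0)$. Its norm is $O(\sqrt\eta)$ by Remark 1.

At $\beta=1$ and for $a$ near $3/2$, the minimum of $m$ over $h$ is $1/2-a$, attained only at $h=1+1/a$. Near $(a,h)=(3/2,5/3)$, the Schur complement gives the lowest eigenvalue of $T_h$ as

$$m-\frac1a\int\frac{\xi Z_\xi(h)^2}{e^{-\xi h}-m}\,d\mu+O(\eta^2).$$

Expanding in $\eta$, minimizing over $h$ and equating to $-1$, we get

$$M_\beta(0)=\tfrac32+\Theta\,(1-\beta)+o(1-\beta),$$

$$\Theta=\frac52\log\frac53+\log\frac32-1+\frac32\gamma_E-\frac32\int_0^\infty\frac{G(\xi)^2}{1+e^{-5\xi/3}}\,d\xi.$$

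Here $\gamma_E$ is Euler's constant and $G(\xi)=\int_0^{5/3}e^{-\xi r}\min\{1,\tfrac32r\}\,dr$. Numerical quadrature gives $\Theta\approx0.49$, so the sharp constant rises above $3/2$ as the order drops below one.

## 5 Conclusion

For orders close to one, the exact time-varying delay margin was found for scalar FOTDSs with dominant delayed negative feedback, and for the triangular systems of Corollary 1. Below the margin, one FTS level serves for all horizons and delays. At or above it, none does. Without damping, the same criterion fails for $1/2<\beta<(\sqrt5-1)/2$. The orders between $(\sqrt5-1)/2$ and $\beta_0$, and systems with non-real eigenvalues, are not settled here.

## References

1. P. Badri, M. Sojoodi, LMI-based robust stability and stabilization analysis of fractional-order interval systems with time-varying delay, arXiv:1909.08415.
2. N. E. Barabanov, Lyapunov indicator of discrete inclusions I, *Autom. Remote Control* 49 (1988).
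3. A. Ben Makhlouf, A novel finite time stability analysis of nonlinear fractional-order time delay systems: a fixed point approach, arXiv:2012.00007.
4. C. Bonnet, J. R. Partington, $L_2$ and BIBO stability of systems with variable delays, arXiv:2003.06196.
5. J. Čermák, Z. Došlá, T. Kisela, Fractional differential equations with a constant delay: stability and asymptotics of solutions, *Appl. Math. Comput.* 298 (2017).
6. T. Chaffey, H. J. van Waarde, R. Sepulchre, Relaxation systems and cyclic monotonicity, arXiv:2312.03389.
7. S. G. Samko, A. A. Kilbas, O. I. Marichev, *Fractional Integrals and Derivatives*, Gordon and Breach, 1993 (for formula (2)).
8. R. Gorenflo, A. A. Kilbas, F. Mainardi, S. V. Rogosin, *Mittag-Leffler Functions, Related Topics and Applications*, Springer, 2014.
9. A. Ivanov, E. Liz, S. Trofimchuk, Halanay inequality, Yorke 3/2 stability criterion, and differential equations with maxima, *Tohoku Math. J.* 54 (2002).
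10. T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966.
11. M. P. Lazarević, A. M. Spasić, Finite-time stability analysis of fractional order time-delay systems: Gronwall's approach, *Math. Comput. Modelling* 49 (2009).
12. V. V. Malygina, The Myshkis 3/2 theorem and its generalizations, *Siberian Math. J.* 64 (2023), 1372–1384.
13. G. Montseny, Diffusive representation of pseudo-differential time-operators, *ESAIM Proc.* 5 (1998).
14. A. D. Myshkis, On solutions of linear homogeneous differential equations of the first order of stable type with a retarded argument, *Mat. Sbornik* 28 (1951).
15. L. V. Thinh, H. T. Tuan, A generalized fractional Halanay inequality and its applications, arXiv:2410.09370.
16. J. C. Willems, Dissipative dynamical systems II, *Arch. Rational Mech. Anal.* 45 (1972).
17. J. A. Yorke, Asymptotic stability for one dimensional differential-delay equations, *J. Differential Equations* 7 (1970).
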